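# Sharp Minimax Rates for Robust Assortment Optimization from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns an assortment from historical purchases may want it to withstand a later shift in preferences. Lu, Han, Zhong, Zhou and Blanchet (2026) formalized this problem using Kullback–Leibler (KL) balls around a multinomial logit model. Their bounds match in the capacity and the coverage number, up to logarithms, when the radius and the attractions are of constant order. We determine the dependence on the capacity $K$, the catalog size $N$, the attraction bound, the radius, the coverage and the confidence level $\delta$. Our results cover both of their robust models, with general or uniform revenues. In the nondegenerate range, the bounds match up to universal constants if $\delta\le1/K$ or $N\ge K^2$, and up to $\sqrt{\log K}$ otherwise. The upper bounds come from a polynomial-time shrinkage algorithm that needs no burn-in depending on the smallest attraction. With general revenues, a larger constant radius makes learning easier, while a larger ball around the item prior makes it harder. With uniform revenues and unbounded attractions, every positive constant radius rules out polynomial rates.

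## 1 Introduction

Offline assortment optimization asks for a set of at most $K$ out of $N$ products, chosen from records of past offers and purchases. Under the multinomial logit (MNL) model, Han et al. (2025) showed that it suffices for each item of the optimal assortment to have been offered often. Lu et al. (2026) extended this *item-wise coverage* principle to worst-case revenue over a KL ball.

Suppose that attractions are at most $V$ and that each item of the optimal robust assortment was offered at least $n_\star$ times. The main theorem of Lu et al. bounds the suboptimality, to leading order, by
$$O\Big((1+V)K\sqrt{\log(N/\delta)/n_\star}\Big).$$
It applies after a burn-in that grows with the inverse attraction of each optimal item. Their lower bound is $\Omega(K/\sqrt{n_\star})$, for radii in a compact subinterval of $(0,\log2)$. These results leave the following question open.

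> *How much data does robust assortment learning require, as a function of the robustness demanded and of the other problem parameters?*

### 1.1 Contributions

**Sharp rates.** Table 1 summarizes our answer. Here $\rho$ is the constant radius, $b$ is the budget in the varying-radius model, and
$$M=1+KV,\qquad D=K\log(N/K),\qquad L=\log(8N/\delta).$$

| Radius, revenues | Lu et al., upper | Lu et al., lower | This work, upper and lower |
|---|---|---|---|
| Constant, general | $(1+V)K\sqrt L$ | $K$ | $\dfrac{\sqrt{M(e^{-\rho}D+L)}}{1+\rho}$ |
| Varying, general | $(1+V)K\sqrt L$ | $K$ | $\dfrac{\sqrt{M((1+b)D+(1+b)^2L)}}{\log(2+b)}$ |
| Constant, uniform | $(1+V)\sqrt{KL}$ | $\sqrt K$ | $\dfrac{\sqrt{D+e^\rho L}}{1+\rho}+\dfrac{\rho\sqrt{ML}}{\log^2(2+\rho M)}$ |
| Varying, uniform | $(1+V)\sqrt{KL}$ | $\sqrt K$ | $\dfrac{(1+b)\sqrt{D+(1+b)L}}{\log(2+b)}$ |

*Table 1. Worst-case suboptimality multiplied by $\sqrt{n_\star}$. The earlier varying-radius results assume $b<1$. Section 5 gives the ranges in which our bounds match.*

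**Algorithm design.** Our algorithm controls the total overestimation on each assortment instead of underestimating every item. This replaces $K\log(N/\delta)$ by $K\log(N/K)+\log(1/\delta)$, also in the non-robust problem. The algorithm does not need $V$ or $n_\star$.

**Extensions.** Lu et al. assume that the total attraction is known in the varying-radius model. We prove that this assumption cannot be dropped under item-wise coverage, and that it can be dropped when all items are covered. We also give an upper bound for every jointly convex divergence and a corresponding lower bound for $\chi^2$.

### 1.2 Related Works

**Robust assortment optimization.** Rusmevichientong and Topaloglu (2012) studied uncertain MNL parameters, and Jin et al. (2022) introduced the constant-radius model. The closest work is Lu et al. (2026). Their Appendix B.1 has an instance-dependent bound that already contains factors $1/\rho$ and $1/(1+v(S^\star))$. Combined with the threshold in our Lemma D.1, it would give the first upper bound in our column after their burn-in, with $KL$ in place of $D$. Zhang, Han and Zhou (2026) give algorithms and sample complexity bounds for the contextual MNL model under three divergences. Xi et al. (2021) study online learning under quasiconvex risk criteria, and Proposition 5.6 uses their convexity argument.

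**Data-driven assortment optimization.** Dong et al. (2023) require coverage of the whole optimal assortment. Han et al. (2025) reduce this to item-wise coverage, with the leading term displayed above, and Zhang et al. (2026) treat features and prices. One of our two hard families adapts the construction of Han et al. Monotonicity at an optimal assortment appears in Agrawal et al. (2019) and, for robust revenue, in Lu et al.

**Pessimism through shrinkage.** Adding a constant to an estimator's denominator is the implicit exploration device of Kocák et al. (2014) and Neu (2015). Gabbianelli et al. (2024) use it for offline bandits. In our problem the denominator must itself be estimated.

### 1.3 Notations

We write $u(S)=\sum_{i\in S}u_i$ and $x_+=\max\{x,0\}$. Inequalities, $\wedge$ and $\vee$ act coordinatewise on vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, while $\widetilde O$ also hides logarithms.

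## 2 Preliminaries

### 2.1 Problem Setups

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,V]$. The no-purchase option has $r_0=0$ and $v_0=1$. Revenues are *uniform* if $r_i=1$ for all $i\in[N]$. A customer offered $S$ chooses $i\in S\cup\{0\}$ with probability $\mathbb P_v(i\mid S)=v_i/(1+v(S))$.

Fix $\rho,b\ge0$. For an attraction vector $u\ge0$, define the radius and the robust revenue by
$$\varrho(S;u)=\rho-\log\Big(1-\frac b{1+u(S)}\Big),\qquad R(S;u)=\inf\big\{\mathbb E_Q[r]:D_{\rm KL}(Q\|\mathbb P_u(\cdot\mid S))\le\varrho(S;u)\big\}.$$
If $1+u(S)\le b$, we set $\varrho=\infty$ and $R=0$.

**Dual formulation.** KL duality (Hu and Hong, 2013) states that
$$\inf_{D_{\rm KL}(Q\|P)\le\varrho}\mathbb E_Q[r]=\sup_{\theta>0}\theta^{-1}\big(-\log\mathbb E_P[e^{-\theta r}]-\varrho\big).$$
Put $U=1+u(S)$, $A=U-b$ and $Z=1+\sum_{i\in S}u_ie^{-\theta r_i}$. Then
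$$R(S;u)=\sup_{\theta>0}H(S,\theta;u)_+,\qquad H(S,\theta;u)=\frac1\theta\log\frac{e^{-\rho}A}{Z},\tag{1}$$
where $H=-\infty$ if $A\le0$. Two quantities govern the rates:
$$T=e^\rho+b,\qquad\Lambda=\frac{Te^{-\rho}}{1+\log T}.$$
By Lemma D.1, the robust revenue is zero unless $U>T$, and it grows by at most $3\Lambda$ per unit increase of $\log U$.

### 2.2 Examples

**Example 2.1 (Constant radius; Jin et al., 2022).** Take $b=0$. Then $T=e^\rho$ and $\Lambda=1/(1+\rho)$.

**Example 2.2 (Varying radius; Lu et al., 2026).** Take $\rho=0$ and $b=(1-e^{-\rho_0})(1+v_{\rm tot})$, where $v_{\rm tot}=v([N])$. This radius arises when the prior $\mathbb P_v(\cdot\mid[N])$ is perturbed within KL distance $\rho_0$ and then conditioned on $S\cup\{0\}$. Lu et al. assume that $v_{\rm tot}$ is known and that $b<1$. We allow every $b\ge0$, and treat $b$ as known except in Proposition 5.5.

### 2.3 Data-Driven Learning

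The data are pairs $(S_k,i_k)$, $k\in[n]$, with $|S_k|\le K$. We condition on the assortments and assume that the choices $i_k\sim\mathbb P_v(\cdot\mid S_k)$ are then independent. Let $S^\star$ maximize $R(S;v)$ over $|S|\le K$, and set
$$\mathrm{SubOpt}(S)=R(S^\star;v)-R(S;v).$$
An instance has *coverage* $n_\star\ge1$ if every item of $S^\star$ is offered at least $n_\star$ times. We also use
$$m_i=\sum_{k:\,i\in S_k}\frac1{1+v(S_k)},\qquad m(S)=\min_{i\in S}m_i.$$
Coverage $n_\star$ implies $m(S^\star)\ge n_\star/M$.

Let $\mathfrak M$ be the infimum of all $\varepsilon$ such that some learner achieves $\mathrm{SubOpt}\le\varepsilon$, with probability at least $1-\delta$, on every instance with coverage $n_\star$. The learner may know everything except $v$. This is a minimax quantile in the sense of Ma et al. (2024). Define $\mathfrak M_{\rm uni}$ in the same way for uniform revenues.

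## 3 Planning with a Known Nominal Model

We need a planner whose reported value remains valid when attractions increase.

**Proposition 3.1 (Certified planning).** Given $u\ge0$ and $\gamma\in(0,1]$, one can compute in $\widetilde O(N/\gamma)$ operations an assortment $S$ with $|S|\le K$ and a number $t$ such that:

1. $R(S;u')\ge t$ for every $u'\ge u$;
2. $t\ge R(S';u'')-2\gamma$ for every $|S'|\le K$ and $0\le u''\le u$.

*Proof.* See Appendix A. ∎

## 4 Learning a Robust Assortment from Data

Let $X_i$ count the purchases of item $i$. Let $Y_i$ count the records in which $i$ was offered and nothing was bought. These are the rank-breaking counts of Han et al. and Lu et al., and their means are $v_im_i$ and $m_i$. Set
$$\beta=2K\log\frac{2eN}K+2\log\frac4\delta,\qquad\gamma=\frac1{(1+\log T)\sqrt n},$$
$$\mathcal A=\{0\}\cup\{2^j:j\in\mathbb Z,\ 1/n\le2^j\le2n\}.$$
Note that $1\le L\le\beta$.

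**Algorithm 1 (Pessimistic Robust Shrinkage).**

1. Compute $\bar m_i=(\sqrt{Y_i}+\sqrt L)^2$.
2. For each $a\in\mathcal A$, form an estimate $v^a$ and an allowance $d_a$:
$$v_i^a=\frac{X_i}{\bar m_i+a},\quad d_a=\frac\beta a\quad(a>0);\qquad v^0_i=\frac{(\sqrt{X_i}-\sqrt L)_+^2}{\bar m_i},\quad d_0=0.$$
3. Apply Proposition 3.1 to each $v^a$, obtaining $(S^a,t_a)$.
4. Output $\widehat S=S^a$ for an $a$ that maximizes $t_a-3\Lambda d_a/T$.

**Algorithm 2 (Uniform revenues).** Perform steps 1 and 2. Let $S^a$ consist of the $K$ items with the largest $v_i^a$. Output $\widehat S=S^a$ for an $a$ that maximizes $v^a(S^a)-d_a$.

The allowance $d_a$ bounds the total overestimation on every assortment, however poorly its items are covered. A larger $a$ lowers this allowance but adds bias, and the last step selects the tradeoff from the data. Algorithm 1 takes $\widetilde O(nK+N\sqrt n)$ operations. Algorithm 2 does not use $\rho$ or $b$.

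## 5 Theoretical Analysis

The lower bounds use $L_0=\log(N/(K\delta))$ and assume
$$K\ge2,\qquad N\ge5K,\qquad KV\ge4T,\qquad\delta\le1/4.\tag{2}$$
A condition like $KV\ge4T$ is needed, since all robust revenues vanish when $1+KV\le T$.

### 5.1 Results for General Revenues

#### 5.1.1 Suboptimality Upper Bound

For nonempty $S$, define
$$\epsilon(S)=\sqrt{\frac1{m(S)}\Big(L+\min\Big\{\frac\beta T,\frac{4KL}{1+v(S)}\Big\}\Big)}.$$

**Theorem 5.1 (Suboptimality of Algorithm 1).** With probability at least $1-\delta$,
$$R(S;v)-R(\widehat S;v)\le35\Lambda\,\epsilon(S)$$
for all $S$ with $|S|\le K$ and $\epsilon(S)\le1/4$. In particular, if $n_\star\ge16M(\beta/T+L)$, then
$$\mathrm{SubOpt}(\widehat S)\le35\Lambda\sqrt{\frac{M(\beta/T+L)}{n_\star}}.$$

*Proof.* See Appendix B.1. ∎

Revenues lie in $[0,1]$, so both bounds hold at every sample size if $\Lambda$ is replaced by $\max\{\Lambda,1\}$. The second entry of the minimum retains the gain for large $v(S^\star)$ in the varying-radius theorem of Lu et al.

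#### 5.1.2 Minimax Lower Bound

**Theorem 5.2 (Lower bound for general revenues).** Under (2),
$$\mathfrak M\gtrsim\min\bigg\{\frac1{1+\log T},\ \Lambda\sqrt{\frac{M(D/T+L_0)}{n_\star}}\bigg\}.$$
This holds even if $v_{\rm tot}$ is revealed to the learner.

*Proof.* See Appendix C. ∎

Under (2), we have $\beta\lesssim D+L$ and $L=L_0+\log(8K)$. Suppose that $\delta\le1/K$, or $N\ge K^2$, or $T\le K/\log K$. Then the two theorems give
$$\boxed{\ \mathfrak M\asymp\frac{Te^{-\rho}}{1+\log T}\sqrt{\frac{1+KV}{n_\star}\Big(\frac KT\log\frac NK+\log\frac N\delta\Big)}\ }\tag{3}$$
whenever the right side is at most $c/(1+\log T)$, for a universal $c>0$. If none of the three alternatives holds, the bounds differ by at most a factor $O(\sqrt{\log K})$. We note three consequences.

*First,* the earlier lower bounds concern $T\le2$. In that range, (3) becomes
$$\sqrt{(1+KV)\big(K\log(N/K)+\log(1/\delta)\big)/n_\star}.$$
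The dependence on $V$ is therefore $\sqrt V$. For $N\asymp K$ and constant $V$ and $\delta$, the rate is $K/\sqrt{n_\star}$, with no logarithm.

*Second,* a larger constant radius makes learning easier. For fixed $V$, and ignoring logarithms, the rate falls from $K/\sqrt{n_\star}$ at $\rho=0$ to $\sqrt{K/n_\star}$ at $\rho=\log K$.

*Third,* a larger budget in Example 2.2 makes learning harder. Up to logarithms, the rate grows as $\sqrt b$ for $1\le b\le K$ and linearly in $b$ afterwards, as long as (2) holds.

### 5.2 Results for Uniform Revenues

Define $\ell(x)=\log(e^4+x)$ and $\Gamma=\rho/\ell(\rho M)^2$.

#### 5.2.1 Suboptimality Upper Bound

**Theorem 5.3 (Suboptimality of Algorithm 2).** Suppose that revenues are uniform and $n_\star\ge100\beta$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat S)\lesssim\Lambda\sqrt{\frac{\beta+TL}{n_\star}}+\Gamma\sqrt{\frac{ML}{n_\star}}.$$

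*Proof.* See Appendix B.2. ∎

#### 5.2.2 Minimax Lower Bound

**Theorem 5.4 (Lower bound for uniform revenues).** Under (2), even if $v_{\rm tot}$ is revealed,
$$\mathfrak M_{\rm uni}\gtrsim\min\bigg\{\frac1{1+\log T},\ \Lambda\sqrt{\frac{D+TL_0}{n_\star}}\bigg\}+\Gamma\min\bigg\{1,\sqrt{\frac{ML_0}{n_\star}}\bigg\}.$$

*Proof.* See Appendix C. ∎

Suppose that $n_\star\ge100\beta$ and that both minima equal their second entries. Then the bounds match up to constants if $\delta\le1/K$ or $N\ge K^2$, and up to $O(\sqrt{\log K})$ otherwise.

When $\rho=0$, the rate does not depend on $V$. For fixed $\rho>0$, it grows as $\sqrt V/\log^2V$. Taking $KV=n_\star\ge4T$ gives
$$\mathfrak M_{\rm uni}\gtrsim\rho/\ell(2\rho n_\star)^2.$$
Thus no polynomial rate holds uniformly over attractions, although the non-robust problem admits the rate $\sqrt{\beta/n_\star}$.

The $\sqrt K$ gap between general and uniform revenues found by Lu et al. does not persist at all radii. For $V=4$, $b=0$, $\rho=\log K$ and $\delta\le1/K$, both rates are of order $\sqrt{KL/n_\star}/\log K$.

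### 5.3 Extensions

Lu et al. argue informally that $v_{\rm tot}$ must be known. We make this precise.

**Proposition 5.5 (Unknown total attraction).** Consider Example 2.2 with $\rho_0>0$ known and $v_{\rm tot}$ unknown.

1. For every $n_\star$, there are two instances with coverage $n_\star$ such that every learner has $\mathrm{SubOpt}\ge1/20$ with probability at least $1/2$ on one of them.
2. Let $\kappa=\sqrt{L/m([N])}$, and suppose $\kappa,\epsilon(S^\star)\le1/8$. Run Algorithm 1 with $\hat b=(1-e^{-\rho_0})(1+\sum_iX_i/\bar m_i)$ in place of $b$. With probability at least $1-2\delta$,
$$\mathrm{SubOpt}(\widehat S)\le100\Lambda\big(\epsilon(S^\star)+\kappa\big).$$

*Proof.* See Appendix B.3. ∎

If every item is offered $n_\star$ times, the last bound has the order of (3).

**Proposition 5.6 (Other divergences).** Replace the KL ball by $\{Q:\mathsf d(Q\|\mathbb P_u(\cdot\mid S))\le\rho\}$, where $\mathsf d$ is jointly convex on distributions over $\{0,\dots,N\}$ and $\mathsf d(P\|P)=0$. Let $T\ge1$ be such that $R(S;u)=0$ whenever $1+u(S)\le T$. The value $T=1$ always qualifies.

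1. Run Algorithm 1 with $\Lambda=1/3$ and an exact planner restricted to items of positive estimated attraction. Then $\mathrm{SubOpt}(\widehat S)\le11\epsilon(S^\star)$ with probability at least $1-\delta$.
2. For the $\chi^2$ divergence, $T=1+\rho$ qualifies. Under (2), $\mathfrak M\gtrsim\min\{1,\sqrt{M(D/T+L_0)/n_\star}\}$.

*Proof.* See Appendices B.4 and C.2. ∎

### 5.4 Overview of Techniques

**Controlling total overestimation.** Let $\xi_i=(\sqrt{X_i}-\sqrt{v_im_i})_+$. Cauchy–Schwarz gives $X_i/(m_i+a)\le v_i+\xi_i^2/a$, whatever the size of $m_i$. The variables $\xi_i^2$ have exponential tails, so any $K$ of them sum to at most $\beta$. A sensitivity bound converts this overestimation into lost revenue.

**Two sources of difficulty.** One hard family hides which $K$ items are slightly more attractive, and yields the term $D/T$. The other scales all attractions in one group of items that are offered together. Only no-purchase events reveal this scaling, which yields the term $L_0$. Most of the bounds place the optimal assortment just above the threshold $T$, where revenue is most sensitive. The term involving $\Gamma$ instead places it near the attraction bound.

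## 6 Conclusions

We determined how the radius, the attraction bound and the catalog size affect offline robust assortment learning. The two KL models share one rate formula, but their robustness parameters act in opposite directions. A gap of at most $\sqrt{\log K}$ remains in part of the range $N<K^2$, $\delta>1/K$. We have not treated adaptively chosen historical assortments, or lower bounds for $KV<4T$.

## Appendix A. Proof of Proposition 3.1

We use the threshold reformulation of Rusmevichientong et al. (2010), as do Lu et al. For $\theta>0$, the inequality $H(S,\theta;u)\ge t$ is equivalent to
$$\sum_{i\in S}u_ic_i\ge c_0,\qquad c_i=e^{-\rho}-e^{\theta(t-r_i)},\quad c_0=e^{\theta t}-e^{-\rho}(1-b).\tag{4}$$
Select the items with the $K$ largest positive values of $u_ic_i$, or all such items if there are fewer. Call $(\theta,t)$ *feasible* if this set satisfies (4). Decreasing $t$ preserves feasibility.

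Use the grid $\theta=\gamma(1+\gamma)^j$, $j\ge0$, ending at the first point that is at least $\gamma^{-1}\log(1+u([N]))$. At each grid point, find by bisection the largest feasible multiple $t$ of $\gamma$ in $[0,1]$. Return the largest such $t$ with its set, or $(\emptyset,0)$ if none exists. This takes $\widetilde O(N/\gamma)$ operations. Every selected item has $c_i>0$, so (4) persists for $u'\ge u$. This proves property 1.

For property 2, it suffices to consider $\theta$ with $h=H(S',\theta;u'')>2\gamma$. Since $\theta h\le\log(1+u([N]))$, this $\theta$ is at most the last grid point.

- If $\theta\ge\gamma$, round it up to a grid point $\theta'$. The product $\theta H$ is nondecreasing in $\theta$ and $h\le1$, so $H(S',\theta';u'')\ge h/(1+\gamma)\ge h-\gamma$.
- If $\theta<\gamma$, take $\theta'=\gamma$. Let $\bar r$ and $\varrho$ be the nominal mean revenue and the radius of $S'$ under $u''$. Jensen's inequality gives $h\le\bar r-\varrho/\gamma$. Hoeffding's lemma gives $H(S',\gamma;u'')\ge\bar r-\gamma/8-\varrho/\gamma\ge h-\gamma$.

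Choose a multiple $t'$ of $\gamma$ in $[h-2\gamma,h-\gamma]$. At $(\theta',t')$ we have $\sum_{i\in S'}u_i(c_i)_+\ge\sum_{i\in S'}u_i''c_i\ge c_0$. The pair is therefore feasible, and $t\ge h-2\gamma$. ∎

## Appendix B. Proofs of the Upper Bounds

We work on the event $\mathcal E$ of Lemma D.2, which does not depend on $\rho$ or $b$.

### B.1 Proof of Theorem 5.1

**Step 1: each score is a lower bound.** Lemma D.3(1) gives $(v\vee v^a)(S^a)\le v(S^a)+d_a$. By Lemma D.1 and property 1 of the planner,
$$R(S^a;v)\ge R(S^a;v\vee v^a)-3\Lambda\log(1+d_a/T)\ge t_a-3\Lambda d_a/T.$$
The selection rule and property 2 now give, for all $a\in\mathcal A$ and $|S|\le K$,
$$R(\widehat S;v)\ge R(S;v\wedge v^a)-2\gamma-3\Lambda d_a/T.\tag{5}$$

**Step 2: one score is large.** Write $U=1+v(S)$, $m=m(S)$ and $\epsilon=\epsilon(S)\le1/4$. We may assume $U>T$, since otherwise $R(S;v)=0$.

If the minimum in $\epsilon(S)$ equals $\beta/T$, choose $a\in\mathcal A\cap[m\epsilon,2m\epsilon]$. Such a point exists because $1\le L/\epsilon\le m\epsilon\le n$. Otherwise choose $a=0$. In both cases, with the notation of Lemma D.3(2),
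$$\frac{d_a}T\le\epsilon,\qquad\frac{B_a}{Um}\le\epsilon^2,\qquad\sigma_a\le(1+2\epsilon)^2+2\epsilon\le e^{6\epsilon}.$$
Lemmas D.1 and D.3(2) yield
$$R(S;v)-R(S;v\wedge v^a)\le3\Lambda\big(6\epsilon-\log(1-2\epsilon)\big)\le30\Lambda\epsilon.$$
Finally, $\gamma\le\Lambda/\sqrt n\le\Lambda\epsilon$. Combining these bounds with (5) gives $35\Lambda\epsilon$. ∎

### B.2 Proof of Theorem 5.3

Here $R(S;v)=G(1+v(S))$, with $G$ as in Lemma D.4. We may assume $U:=1+v(S^\star)>T$. Since $G$ is strictly increasing above $T$, the set $S^\star$ maximizes $v(S)$ over $|S|\le K$. Hence $m(S^\star)\ge m:=n_\star/U$.

Put
$$\eta=\sqrt{\beta/n_\star}\le1/10,\qquad\sigma=(1+2\sqrt{L/m})^2,\qquad U_1=U/\sigma.$$
The number $\eta m\sigma=\eta(\sqrt m+2\sqrt L)^2$ lies in $[1/n,n]$. We can therefore choose $a\in\mathcal A\cap[\eta m\sigma,2\eta m\sigma]$. Then $\sigma_a\le(1+2\eta)\sigma$ and $d_a\le\eta U_1$. Lemma D.3 and the selection rule give
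$$1+v(\widehat S)\ge1+v^a(S^\star)-d_a\ge U_1\Big(\frac{1-2\eta}{1+2\eta}-\eta\Big)\ge(1-5\eta)U_1.$$

We split the loss at $U_1$. By Lemma D.4(1),
$$G(U_1)-G((1-5\eta)U_1)\le-3\Lambda\log(1-5\eta)\le30\Lambda\eta.$$
The function $z\mapsto\sqrt z/\ell(z)^2$ is increasing because $\ell\ge4$. Lemma D.4(1) thus also gives $x^{3/2}G'(x)\lesssim\Lambda\sqrt T+\Gamma\sqrt M$ for $T<x\le M$. Moreover,
$$\int_{U_1}^Ux^{-3/2}\,dx=2U^{-1/2}(\sqrt\sigma-1)=4\sqrt{L/n_\star}.$$
Therefore $G(U)-G(U_1)\lesssim(\Lambda\sqrt T+\Gamma\sqrt M)\sqrt{L/n_\star}$. Adding the two losses proves the theorem. ∎

### B.3 Proof of Proposition 5.5

**Part 1.** Take $K=1$, $r=(1,\frac12,0)$ and $1-e^{-\rho_0}=10^{-3}$. Let $v=(\frac12,1,v_3)$ with $v_3\in\{0.5,497.5\}$, so that $b\in\{0.003,0.5\}$. Offer each of $\{1\}$ and $\{2\}$ exactly $n_\star$ times. The data have the same law in both instances.

For $b=0.003$, Pinsker's inequality gives $R(\{1\};v)\ge\frac13-\sqrt{-\log(0.998)/2}>0.3$, whereas $R(\{2\};v)\le0.25$. For $b=0.5$, Lemma D.1 gives $R(\{1\};v)=0$, whereas $R(\{2\};v)\ge H(\{2\},4;v)>0.06$. Item 3 and the empty set earn nothing. Every output therefore loses at least $1/20$ in one of the two instances.

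**Part 2.** Let $F=\sum_iX_i/m_i$. Then $m([N])F$ is a sum of independent $[0,1]$ variables, one per record, with mean $m([N])v_{\rm tot}$. By (9) below, $|\sqrt F-\sqrt{v_{\rm tot}}|\le\kappa$ with probability at least $1-\delta$. On $\mathcal E$,
$$F/(1+2\kappa)^2\le\sum_iX_i/\bar m_i\le F.$$
The map $z\mapsto\log(1+z^2)$ is 1-Lipschitz, so $|\log(\hat b/b)|\le5\kappa<\log2$. Replacing $b$ by any value between $b$ and $\hat b$ thus multiplies $\Lambda$ by at most $2$ and $\epsilon(S^\star)$ by at most $\sqrt2$.

Wherever $H>0$, inequality (8) gives $|b\,\partial_bH|=(y-1)/\theta\le3\Lambda$, where $y=U/A$. Replacing $b$ by $\hat b$ therefore changes each robust revenue by at most $30\Lambda\kappa$.

The proof of Theorem 5.1 is deterministic on $\mathcal E$, so it applies with $\hat b$ and the comparator $S^\star$. The total loss is at most $70\sqrt2\,\Lambda\epsilon(S^\star)+60\Lambda\kappa$. ∎

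### B.4 Proof of Proposition 5.6(1)

Joint convexity of $\mathsf d$ makes the robust revenue a convex, $[0,1]$-valued function of the nominal distribution.

Let $u\le u'$, $U=1+u(S)$ and $U'=1+u'(S)$. The distribution $\mathbb P_{u'}(\cdot\mid S)$ is a mixture that gives weight $U/U'$ to $\mathbb P_u(\cdot\mid S)$. Hence
$$R(S;u')-R(S;u)\le1-U/U'\le\log(U'/U).$$
If $U<T<U'$, apply this from the point of the segment $[u,u']$ with total weight $T$, where the revenue is zero. This proves the conclusion of Lemma D.1 with $3\Lambda=1$.

Let $(S,t)$ be the exact planner's output at $u$. For $0\le u''\le u$, the restriction of $u''$ to $S'$ is a convex combination of the vectors $u\mathbf 1_B$, $B\subseteq S'$. Thus $\mathbb P_{u''}(\cdot\mid S')$ is a mixture of the distributions $\mathbb P_u(\cdot\mid B)$. This gives property 2 with $\gamma=0$.

For $u'\ge u$ and small $s>0$, the vector $u''=u-s(u'-u)$ lies between $0$ and $u$ on $S$. The distribution $\mathbb P_u(\cdot\mid S)$ mixes those of $u'$ and $u''$, with some weight $\alpha>0$ on the first. Hence $t\le\alpha R(S;u')+(1-\alpha)t$, which is property 1.

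Appendix B.1 now gives the bound $11\epsilon(S^\star)$ when $\epsilon(S^\star)\le1/4$. Otherwise the bound is trivial. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A General Lower Bound

All hard instances have revenues in $\{0,1\}$. Call the items of revenue one *candidates* and the others *fillers*. If the candidates in $S$ have total attraction $W$, then
$$R(S;v)\le G(1+W),\quad\text{with equality if $S$ contains no filler.}\tag{6}$$
Indeed, fillers add the same amount to $A$ and $Z$ in (1). If the resulting ratio exceeds one, removing them can only increase it.

**Lemma C.1.** Assume (2). Let $0<w\le KV/2$. Set $M_0=M$ for general revenues and $M_0=1+w$ for uniform revenues. Suppose that
$$0<\eta\le1,\qquad\eta^2\le\frac{M_0}{400n_\star}\Big(\frac Dw+L_0\Big).$$
Then the corresponding minimax value is at least
$$\Delta=G(1+w+\eta w)-G(1+w+7\eta w/8).$$

*Proof.* **Step 1: reduction to testing.** We construct $J\ge2$ instances with the same revenues, offered assortments and $v_{\rm tot}$. In instance $j$, the candidates in a $K$-set $C_j$ have attraction $(1+\eta)w/K$, and all other candidates have attraction $w/K$. Distinct sets $C_j$ share at most $3K/4$ items. Items not used in a construction are candidates that are never offered.

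By (6), $C_j$ is optimal in instance $j$. Any output with loss less than $\Delta$ lies in the event $E_j=\{|\widehat S\cap C_j|>7K/8\}$, and these events are disjoint.

Let $P_j$ be the law of the data, and suppose that $P_j(E_j)\ge1-\delta$ for all $j$. Then some $j\ge2$ has $P_1(E_j)\le\delta/(J-1)\le2\delta/J$. Cauchy–Schwarz gives
$$\tfrac12\le P_j(E_j)^2\le P_1(E_j)\big(1+\chi^2(P_j\|P_1)\big).$$
Since $J/\delta\ge8$,
$$\log\big(1+\chi^2(P_j\|P_1)\big)\ge\log\frac J{4\delta}\ge\frac13\log\frac J\delta.\tag{7}$$

By independence, the left side is at most the sum of the $\chi^2$ divergences of the records. Suppose that, in one record, outcomes of total probability $z$ have their attractions multiplied by $s\in\{1+\eta,(1+\eta)^{-1}\}$. That record contributes
$$\frac{(s-1)^2z(1-z)}{(1+(s-1)z)^2}\le\eta^2z(1-z).$$
We contradict (7) in each of two cases.

**Step 2: the case $D/w\ge L_0$.** Let $q=\lfloor N/K\rfloor-1\ge4$, and arrange $qK$ candidates in $K$ rows. A word in $[q]^K$ selects one candidate from each row.

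Take a maximal family of words with pairwise Hamming distance greater than $K/4$. A ball of radius $K/4$ contains at most $2^Kq^{K/4}\le q^{3K/4}$ words. Hence $J\ge q^{K/4}\ge2$. Since $q^2\ge N/K$, we get $\log J\ge D/8$.

Offer each of these candidates $n_\star$ times, together with a fixed set of $K-1$ further items. For general revenues, these are fillers of attraction $V$. For uniform revenues, they are candidates of attraction $w/K$. Together with the no-purchase option, they have weight at least $M_0/2$.

Two instances differ in at most $2Kn_\star$ records, each with $z\le4w/(KM_0)$. The left side of (7) is therefore at most
$$8n_\star\eta^2w/M_0\le D/25.$$
The right side is at least $D/24$, a contradiction.

**Step 3: the case $D/w<L_0$.** Form $J=\lfloor N/(2K)\rfloor\ge2$ disjoint groups, where group $j$ contains the $K$ candidates $C_j$.

- For uniform revenues, offer each $C_j$ exactly $n_\star$ times.
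- For general revenues, add $\lfloor K/2\rfloor$ fillers of attraction $V/2$ to each group. Split $C_j$ into two parts of size at most $\lceil K/2\rceil$. Offer each part $n_\star$ times with the group's fillers.

Instance $j$ multiplies every attraction in group $j$ by $1+\eta$. Two instances differ in at most $4n_\star$ records. In each of them, $1-z$ is the no-purchase probability, which is at most $6/M_0$. The left side of (7) is therefore at most
$$24n_\star\eta^2/M_0\le3L_0/25.$$
Since $N/(K\delta)\le4J/\delta\le(J/\delta)^2$, the right side is at least $L_0/6$, a contradiction. ∎

### C.2 Proofs of Theorems 5.2 and 5.4 and Proposition 5.6(2)

**Near the threshold.** Take $w=b-1+2e^\rho\in[T,2T]$ and
$$\eta=\min\bigg\{\frac{e^\rho}T,\ \frac1{20}\sqrt{\frac{M_0(D/w+L_0)}{n_\star}}\bigg\}.$$
For $U\in[1+w,1+w+\eta w]$, we have $2e^\rho\le U-b\le4e^\rho$ and $U\le3w$. Lemma D.4(2) gives $\Delta\gtrsim\Lambda\eta$. With $M_0=M$, this is Theorem 5.2. With $M_0=1+w\asymp T$, it is the first term of Theorem 5.4.

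**Near the attraction bound.** For uniform revenues, take $w=KV/2$ and $\eta=\min\{1,\sqrt{ML_0/(800n_\star)}\}$. On $[1+w,1+w+\eta w]$ we have $U-b\ge2e^\rho$ and $U\le M\le3w$. Lemma D.4(3) gives $\Delta\gtrsim\Gamma\eta$, the second term of Theorem 5.4.

In each family, $v_{\rm tot}$ is constant and exceeds $b$. When $\rho=0$, the family therefore belongs to Example 2.2 with a single value of $\rho_0$.

**The $\chi^2$ divergence.** The point mass at the no-purchase option has divergence $U-1$ from the nominal distribution, so $T=1+\rho$ qualifies. If a candidate is bought with nominal probability $z$, the robust revenue is $(z-\sqrt{\rho z(1-z)})_+$, which is nondecreasing in $z$.

Thus (6) and Lemma C.1 hold with $G(U)=(W-\sqrt{\rho W})_+/U$, where $W=U-1$. For $W\in[2T,4T]$,
$$U^2G'(U)=1+\frac{\sqrt\rho\,(W-1)}{2\sqrt W}\ge\frac T3.$$
Taking $w=2T$ and the largest admissible $\eta$ gives $\Delta\gtrsim\eta$, as required. ∎

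## Appendix D. Technical Lemmas

**Lemma D.1 (Threshold and sensitivity).** If $1+u(S)\le T$, then $R(S;u)=0$. For $0\le u\le u'$,
$$R(S;u')-R(S;u)\le3\Lambda\log\frac{T\vee(1+u'(S))}{T\vee(1+u(S))}.$$

*Proof.* Wherever $H>0$, we have $e^{-\rho}A>Z\ge\max\{1,Ue^{-\theta}\}$. Writing $y=U/A=1+b/A$, we obtain
$$U>T,\qquad1\le y\le Te^{-\rho},\qquad\theta>\rho+\log y.$$
This proves the first claim. At such a point, $Z\le U$ and $y\le e^\theta$ give, for $i\in S$,
$$U\frac{\partial H}{\partial u_i}\le\frac{y-e^{-\theta}}\theta\le y\,\frac{1-e^{-2\theta}}\theta\le\frac{3y}{1+\theta}\le\frac{3y}{1+\rho+\log y}\le3\Lambda.\tag{8}$$
The last step holds because $y/(1+\rho+\log y)$ is nondecreasing for $y\ge1$.

Fix $\theta$ with $H(S,\theta;u')>0$. Move along the segment from $u'$ toward $u$, and stop at the first zero of $H$, or at $u$ if there is none. At the stopping point, $H\le R(S;u)$ and $U\ge T\vee(1+u(S))$. Integrate (8) from that point to $u'$, and take the supremum over $\theta$. ∎

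**Lemma D.2 (Concentration).** Let $z_i=\sqrt{X_i}-\sqrt{v_im_i}$. The following event $\mathcal E$ has probability at least $1-\delta$:

- $|z_i|\le\sqrt L$ and $|\sqrt{Y_i}-\sqrt{m_i}|\le\sqrt L$ for all $i$;
- $\sum_{i\in S}(z_i)_+^2\le\beta$ and $\sum_{i\in S}(-z_i)_+^2\le\beta$ for all $|S|\le K$.

*Proof.* Let $X$ be a sum of independent $[0,1]$ variables with mean $\mu$. The Chernoff exponent at $x$, for either tail, is $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Hence, for each sign,
$$\mathbb P\big(\pm(\sqrt X-\sqrt\mu)>\sqrt t\big)\le e^{-t}.\tag{9}$$
The first group of inequalities therefore fails with probability at most $4Ne^{-L}=\delta/2$. Integrating (9) also gives $\mathbb E\exp((\pm z_i)_+^2/2)\le2$.

Bin counts of independently placed balls are negatively associated, even when the balls have different distributions (Dubhashi and Ranjan, 1998). In particular, $\mathbb E\prod_if_i(X_i)\le\prod_i\mathbb Ef_i(X_i)$ for nonnegative functions $f_i$ that are all nondecreasing or all nonincreasing. By Markov's inequality and a union bound over $K$-sets and signs, the second group fails with probability at most $2\binom NK2^Ke^{-\beta/2}\le\delta/2$. ∎

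**Lemma D.3 (Shrinkage errors).** On $\mathcal E$, the following hold for all $a\in\mathcal A$ and $|S|\le K$.

1. $\sum_{i\in S}(v_i^a-v_i)_+\le d_a$.
2. Let $U=1+v(S)$, $0<m\le m(S)$ and $\sigma_a=(1+2\sqrt{L/m})^2+a/m$. Let $B_0=4KL$, and $B_a=\beta$ for $a>0$. Then
$$1+(v\wedge v^a)(S)\ge\frac U{\sigma_a}\bigg(1-2\sqrt{\frac{B_a}{Um}}\bigg).$$

*Proof.* On $\mathcal E$ we have $m_i\le\bar m_i\le(\sqrt{m_i}+2\sqrt L)^2$ and $v^0\le v$. For $a>0$, Cauchy–Schwarz gives
$$X_i\le\big(\sqrt{v_im_i}+(z_i)_+\big)^2\le(m_i+a)\big(v_i+(z_i)_+^2/a\big).$$
Thus $(v_i^a-v_i)_+\le(z_i)_+^2/a$, and summing proves part 1.

For part 2, let $\tilde X_i$ be the numerator of $v_i^a$, and put $\zeta_i=(\sqrt{v_im_i}-\tilde X_i^{1/2})_+$. Then $\sum_{i\in S}\zeta_i^2\le B_a$. Also $\tilde X_i\ge v_im_i-2\zeta_i\sqrt{v_im_i}$ and $\bar m_i+a\le\sigma_am_i$. Hence
$$v_i\wedge v_i^a\ge\big(v_i-2\zeta_i\sqrt{v_i/m}\big)/\sigma_a.$$
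Sum over $S$, use $\sum_{i\in S}\zeta_i\sqrt{v_i}\le\sqrt{B_aU}$, and add $1\ge1/\sigma_a$. ∎

**Lemma D.4 (Slope under uniform revenues).** Let $G(U)$ be the robust revenue of an assortment of revenue-one items with total attraction $U-1$. Extend $G$ by zero to $U<1$. Then $G$ is continuous and vanishes on $(0,T]$. For $U>T$:

1. $0<UG'(U)\le3\Lambda$ and $UG'(U)\lesssim\Lambda T/U+\rho/\ell(\rho U)^2$;
2. $UG'(U)\gtrsim\Lambda$ if $2e^\rho\le U-b\le4e^\rho$;
3. $UG'(U)\gtrsim\rho/\ell(\rho U)^2$ if $U-b\ge2e^\rho$.

*Proof.* By (1), the revenue depends only on $U$. Lemma D.1 gives the vanishing, continuity at $T$, and the bound $3\Lambda$ wherever $G'$ exists. If $\rho=b=0$, then $UG'(U)=1/U$ and all claims follow. Assume otherwise, and let $U>T$.

**Step 1: a formula for the slope.** Write $W=U-1$, $A=U-b$, $p=1/U$ and $\varrho=\rho+\log(U/A)\in(0,\log U)$. Then $G=1-\pi$, where $\pi\in(p,1)$ solves $\mathrm{kl}(\pi,p)=\varrho$ for the Bernoulli divergence $\mathrm{kl}$. This equation reads
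$$\pi\log\pi+(1-\pi)\log\frac{1-\pi}W=\rho-\log A.$$
Put $\theta=\log(\pi W/(1-\pi))>0$. Implicit differentiation gives $\theta G'=1/A-(1-\pi)/W$, or equivalently
$$UG'(U)=\frac b{\theta A}+\pi\,\frac{1-e^{-\theta}}\theta>0.\tag{10}$$
We will use $1/(1+\theta)\le(1-e^{-\theta})/\theta\le2/(1+\theta)$.

**Step 2: bounds on $\pi$ and $\theta$.** Put $x=\varrho U$. We have
$$\varrho\le\mathrm{kl}(\pi,p)+\mathrm{kl}(p,\pi)=\theta(\pi-p),\qquad\pi-p=\frac WU\pi(1-e^{-\theta})\le\frac{e^\theta-1}U.\tag{11}$$
Thus $x\le(e^\theta-1)^2$. The variational formula for KL gives $t\pi\le\varrho+p(e^t-1)$ for every $t>0$, and we take $t=\log(2+x)$. These two facts yield
$$\theta\ge\log(1+\sqrt x),\qquad\pi\le\frac{1+2x}{U\log(2+x)}.\tag{12}$$
If $A\ge2e^\rho$, evaluating (1) at the dual value $\log(2W)$ gives $G\ge\log(4/3)/\log(2W)$. In that case,
$$e^\theta\le W/G\le8U^2.\tag{13}$$
Finally, the function $\psi(x)=x/\ell(x)^2$ is increasing. It is subadditive because $\psi(x)/x$ is decreasing.

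**Step 3: the three claims.** For claim 1 with $U\le2T$, use the bound $3\Lambda$. For $U>2T$, we have $A\ge U/2$ and $b\le x\le\rho U+2b$. By (10) and (12),
$$U^2G'(U)\lesssim\frac b{\log(1+\sqrt b)}+1+\psi(2b)+\psi(\rho U),$$
where the first term is zero if $b=0$. The first three terms are at most a constant times
$$\frac{1+b}{1+\log(1+b)}\le\frac T{1+\log T}\le\Lambda T.$$
This proves claim 1.

For claim 2, the inequality $\varrho=\mathrm{kl}(\pi,p)\le\log(\pi U)$ gives $\pi\ge e^\rho/A\ge1/4$. By (13) and $U\le4T$, we have $1+\theta\lesssim1+\log T$. Hence (10) gives
$$UG'(U)\ge\frac{be^{-\rho}+1}{4(1+\theta)}\gtrsim\Lambda.$$

For claim 3, we first show that $\theta\lesssim\ell(x)$. If $\pi\le3/4$, then $e^\theta\le4U\pi\lesssim1+x$ by (12). If $\pi>3/4$, then $p\le1/2$ and Pinsker's inequality give $\varrho\ge1/8$. Thus $U\le8x$, and (13) gives the bound. Now (10) and (11) imply
$$UG'(U)\ge\frac{\pi-p}\theta\ge\frac\varrho{\theta^2}\gtrsim\frac{\psi(x)}U\ge\frac{\psi(\rho U)}U=\frac\rho{\ell(\rho U)^2}.\qquad∎$$
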